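# Dropping and Boosting Edges Need Exponential Depth to Relieve Over-Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly dropping edges is a standard remedy for over-smoothing. Cai & Wang (2020) observed that giving a few random edges a very high weight has a similar effect on the spectrum, and hypothesized that it is a remedy too. We determine the depth at which either operation can begin to matter. Suppose that a fraction $p$ of the edges is kept or boosted, that edges have effective resistance at most $R\ll p$, and that the Laplacian spectrum stays away from $2$. Then the outputs of all non-expansive graph convolutional networks, on all bounded inputs, are simultaneously almost unchanged up to depth $\exp(cp/R)$. The bound does not depend on the number of nodes or on the width, and its exponent is optimal up to the constant $c$. The main tool is a matrix Chernoff bound with no dimension factor, which holds after each summand is repaired with exponentially small probability.

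## 1. Introduction

The embeddings of a deep graph convolutional network (GCN) tend to become indistinguishable. Oono & Suzuki (2020) bounded the speed of this over-smoothing by the spectral gap. Cai & Wang (2020) obtained such a bound by following the Dirichlet energy through the layers.

These bounds suggest changing the graph so that its gap shrinks. DropEdge (Rong et al., 2020) does so by deleting random edges. Cai & Wang found experimentally that raising a few edge weights from $1$ to $10000$ resembles deleting many edges. They left open whether this also relieves over-smoothing, and suggested that spectral sparsification might be relevant.

The spectral gap cannot settle the question. On a large graph of bounded degree, dropping edges isolates some nodes and makes the gap zero, whatever happens to the other nodes. For the same reason the sampled graph is not a spectral sparsifier. We therefore study the embeddings themselves. Our contributions are as follows.

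- We prove a dimension-free matrix Chernoff bound with repair (Lemma 3.1). It shows that an independent edge sample becomes a $(1\pm\varepsilon)$ spectral approximation once each edge is reset with probability $O(e^{-c\varepsilon^2p/R})$.
- We show that dropping and boosting change the output of a depth-$L$ network by $O(\rho\ln(1/\rho))$ in mean square, where $\rho=(R/p)\ln(eL)$ (Theorem 3.6). The features and weights may be chosen after the perturbation is seen, so the bound covers trained non-expansive networks. At depth $\exp(Cp/R)$, both operations can prevent over-smoothing (Theorem 3.7).
- We explain the spectral observations on every graph. Dropping never raises the expected sum of the $k$ smallest eigenvalues, and boosting a set of edges gives nearly the same spectrum as keeping only that set (Section 5).

## 2. Notation

Let $G$ be a simple graph with $N$ nodes, $m$ edges and no isolated nodes. Let $A$ and $D$ be its adjacency and degree matrices, and put
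$$\tilde A=A+I,\qquad \mu_i=1+d_i,\qquad \tilde D=\operatorname{diag}(\mu),\qquad V=\sum_i\mu_i,\qquad \mathcal L=D-A .$$
The augmented normalized Laplacian $\tilde\Delta=\tilde D^{-1/2}\mathcal L\tilde D^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N<2$. Set $P=I-\tilde\Delta$, $T=\tilde D^{-1}\tilde A$ and $\gamma=\min(1,2-\lambda_N)$.

For a matrix $Z$ with rows $z_i$, let
$$\|Z\|^2=\sum_i\mu_i|z_i|^2,\qquad E(Z)=\operatorname{tr}(Z^T\mathcal LZ)=\sum_{\{i,j\}\text{ an edge}}|z_i-z_j|^2 .$$
Thus $E(Z)$ is the Dirichlet energy of $X=\tilde D^{1/2}Z$ in the sense of Cai & Wang. An edge $e$ with signed incidence vector $b_e$ has effective resistance $R_e=b_e^T\mathcal L^+b_e$. We have $R_e\ge1/d_i$ for each endpoint $i$.

For weighted graphs $G'$ and $G^\circ$ with self-loops we use the same symbols with a prime or a circle. There $\mu_i$ is the total weight at $i$, including the loop. The letters $c,C$ denote positive absolute constants.

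A *non-expansive network* computes
$$Z^{(l+1)}=\phi_l(TZ^{(l)}),$$
where each $\phi_l$ is a $1$-Lipschitz map between Euclidean spaces of any dimensions, applied to every row. The GCN $X^{(l+1)}=\mathrm{MLP}_l(PX^{(l)})$ of Cai & Wang, with ReLU or Leaky ReLU and weight matrices of norm at most $1$, takes this form under $X=\tilde D^{1/2}Z$. For general Lipschitz constants, rescaling multiplies our squared error bounds by the square of their product.

We may assume $\phi_l(0)=0$. Otherwise put $o_0=0$ and $o_{l+1}=\phi_l(o_l)$, and subtract $o_l$ from all rows of layer $l$. This shift is the same on every graph. In particular, rows that start in the unit ball stay there.

## 3. Main Result

We place a *repaired* graph $G^\circ$ between $G$ and its perturbation $G'$. It is close to $G$ in Dirichlet energy and agrees with $G'$ on almost all edges. We then show that deep networks tolerate both kinds of change.

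**Definition 3.1.** Let $0<p\le1$. A *$p$-perturbation* $G'$ gives the edges of $G$ independent weights $w_e\in[0,a/p]$ with a common mean $a\ge p$. Self-loops keep weight $1$. Its effect up to depth $L$ is
$$\mathrm{Err}_L=\mathbb E\,\sup\ \frac1V\|Z'^{(l)}-Z^{(l)}\|^2 .$$
The supremum is over all $l\le L$, all non-expansive networks, and all common inputs with rows in the unit ball.

For the two main examples, let $H$ contain each edge independently with probability $p$. *Dropping* keeps only $H$. *Boosting* gives $H$ a weight $W\ge1$ and leaves the other edges at weight $1$. Both are $p$-perturbations.

**Lemma 3.1 (Matrix Chernoff bound with repair).** *Let $A_1,\dots,A_m\succeq0$ satisfy $\sum_jA_j\preceq I$ and $\|A_j\|_2\le R$. Let $\xi_j\in[0,1/p]$ be independent with mean $1$. Let $0<\varepsilon\le1$ and $K=\varepsilon^2p/R\ge128$. There is a random set $B$ such that*
$$\Big\|\sum_{j\notin B}(\xi_j-1)A_j\Big\|_2\le\varepsilon\ \text{ always},\qquad \Pr(j\in B)\le4\cdot2^{-K/64}\,\frac{\operatorname{tr}A_j}{R}\ \text{ for every }j .$$
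*Moreover, there is a random ordering, independent of $\xi$, such that the event $j\in B$ is determined by the ordering and the variables that precede $\xi_j$.*

*Proof.* Put $u=\varepsilon/2$, $\kappa=4R/u$, $q=\lfloor K/64\rfloor-1\ge1$ and $b=2(q+1)\kappa$. Then $b\le pu/2$ and $R\le1/128$.

First fix an ordering. Let $S_j=\sum_{i\le j}A_i$ and
$$U_j^\pm=u(I+S_j)\pm\sum_{i\le j,\ i\notin B}(\xi_i-1)A_i .$$
At step $j$, write $A=A_j$ and $r(U)=\|U^{-1/2}AU^{-1/2}\|_2$. Put $j$ in $B$ exactly when $r(U^\pm_{j-1})>\kappa$ for at least one sign. We will see that both matrices stay positive definite. Since $u(I+S_m)\preceq\varepsilon I$, this gives the norm bound.

We track $\Phi(U)=\operatorname{tr}U^{-q}$. For $U=U^\pm_{j-1}$, let $U_s=U+sA$ and $g(s)=\Phi(U_s)$. While $U_s\succ0$, we have $g'(s)=-q\operatorname{tr}(AU_s^{-q-1})\le0$ and
$$
\begin{aligned}
0\le g''(s)&=q\sum_{k=1}^{q+1}\operatorname{tr}\big(AU_s^{-k}AU_s^{-(q+2-k)}\big)\\
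&\le q(q+1)\operatorname{tr}\big(AU_s^{-1}AU_s^{-q-1}\big)\le(q+1)\,r(U_s)\,|g'(s)| .
\end{aligned}\tag{1}
$$
For the first upper bound, diagonalize $U_s$ and use $x^ky^{q+2-k}+x^{q+2-k}y^k\le xy^{q+1}+x^{q+1}y$. The second uses $AU_s^{-1}A\preceq r(U_s)A$.

*Steps with $j\notin B$.* The increment is $sA$ with $s=u\pm(\xi_j-1)$. Given the past, $|s|\le2/p$, $\mathbb Es=u$ and $\mathbb Es^2\le2/p$.

For $|s|\le2/p$ we have $b|s|\le1/2$ and $\kappa|s|\le1/8$. Hence $U_s\succeq\frac78U\succ0$ and $r(U_s)\le2\kappa$. By (1), $g''\le b|g'|$ on this interval, so $g''\le be^{1/2}|g'(0)|\le2b|g'(0)|$ there. Taylor's formula gives
$$\mathbb Eg(s)\le g(0)-|g'(0)|\,(u-2b/p)\le g(0).$$

*Steps with $j\in B$.* The increment is $uA$, so neither potential increases. Take a sign with $r(U)>\kappa$. For $0\le s\le u$,
$$r(U_s)=\frac{r(U)}{1+s\,r(U)}\ge\frac{\kappa}{1+4R}\ge\frac{2R}u .$$
Let $y$ be a top unit eigenvector of $A^{1/2}U_s^{-1}A^{1/2}$, and let $v=A^{1/2}y$. Then $vv^T\preceq A$, $|v|^2\le R$ and $v^TU_s^{-1}v=r(U_s)$. By Jensen's inequality,
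$$\operatorname{tr}(AU_s^{-q-1})\ge v^TU_s^{-q-1}v\ge\frac{r(U_s)^{q+1}}{|v|^{2q}}\ge R\,(2/u)^{q+1}.$$
So this potential falls by at least $qR\,2^{q+1}u^{-q}$.

*Counting repairs.* The function $\Phi$ is convex and $\mathbb EU_j^\pm=u(I+S_j)$. Therefore
$$\mathbb E\Phi(U_j^\pm)\ge u^{-q}\operatorname{tr}(I+S_j)^{-q}\ge\Phi(uI)-qu^{-q}\operatorname{tr}S_j .$$
In the first $j$ steps, the two potentials together thus fall by at most $2qu^{-q}\operatorname{tr}S_j$ in expectation. It follows that, for every $j$,
$$\sum_{i\le j}\Pr(i\in B)\le\sum_{i\le j}\beta_i,\qquad\text{where }\beta_i=2^{-q}\operatorname{tr}A_i/R. \tag{2}$$

*Choosing the ordering.* Given costs $c_i\ge0$, order the indices by decreasing cost. Summation by parts in (2) gives $\sum_ic_i\Pr(i\in B)\le\sum_ic_i\beta_i$. By the minimax theorem, some distribution on orderings has $\Pr(i\in B)\le\beta_i$ for all $i$ at once. Finally, $q\ge K/64-2$. ∎

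**Lemma 3.2.** *Let $F=\{e:R_e>R\}$, and let $\xi_e=w_e/a$ for a $p$-perturbation. Let $0<\varepsilon\le1$ and $\varepsilon^2p/R\ge128$. There is a random set $B$ of edges outside $F$, with*
$$\Pr(e\in B)\le4\cdot2^{-\varepsilon^2p/(64R)}\quad\text{for every }e,$$
*such that resetting $\xi_e$ to $1$ on $B\cup F$ always gives a Laplacian with $(1-\varepsilon)\mathcal L\preceq\mathcal L^\circ\preceq(1+\varepsilon)\mathcal L$.*

*Proof.* Apply Lemma 3.1 to $A_e=(\mathcal L^+)^{1/2}b_eb_e^T(\mathcal L^+)^{1/2}$ for $e\notin F$. These matrices sum to at most $I$, and $\|A_e\|_2=\operatorname{tr}A_e=R_e\le R$. ∎

*Remark:* For dropping and boosting, the edges of $B$ can instead be reset to values that $\xi_e$ actually takes. Kyng, Luh & Song (2020) proved that, for rank-one $A_e\succeq0$ and independent finitely supported $\xi_e$, some outcome satisfies
$$\Big\|\sum(\xi_e-\mathbb E\xi_e)A_e\Big\|_2\le4\Big\|\sum\operatorname{Var}(\xi_e)A_e^2\Big\|_2^{1/2}.$$
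Applying this on $B$ adds at most $4\sqrt{R/p}$ to $\varepsilon$. So when $F$ is empty, a random subgraph differs from a uniformly weighted spectral sparsifier on an exponentially small expected fraction of the edges.

**Lemma 3.3.** *Let $\Delta=I-T$ and $h=\ln(eL)$. Every non-expansive network satisfies*
$$\sum_{l<L}E(Z^{(l)})\le\frac{\|Z^{(0)}\|^2}{\gamma},\qquad\sum_{l<L}\|\Delta Z^{(l)}\|\le\frac{\sqrt h\,\|Z^{(0)}\|}{\gamma}.$$

*Proof.* The map $\phi_l$ increases neither $\|\cdot\|$ nor $E$. The second fact is the edgewise argument of Cai & Wang. The operator $\Delta$ is self-adjoint for $\|\cdot\|$, has spectrum in $[0,2-\gamma]$, and satisfies $I-T^2=\Delta(2I-\Delta)$. Hence
$$\|Z^{(l+1)}\|^2\le\|Z^{(l)}\|^2-\gamma E(Z^{(l)}),\qquad E(Z^{(l+1)})\le E(Z^{(l)})-\gamma\|\Delta Z^{(l)}\|^2 .$$
Summing the first inequality gives the first claim. Multiplying the second by $l+1$ and summing gives
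$$\sum_{l<L}(l+1)\|\Delta Z^{(l)}\|^2\le\gamma^{-1}\sum_{l<L}E(Z^{(l)})\le\gamma^{-2}\|Z^{(0)}\|^2.$$
Now apply Cauchy–Schwarz with $\sum_{l<L}(l+1)^{-1}\le h$. ∎

**Lemma 3.4.** *Let $\varepsilon\le\gamma/20$. Suppose that $(1-\varepsilon)\mathcal L\preceq\mathcal L^\circ\preceq(1+\varepsilon)\mathcal L$ and $\tilde D^\circ=(I+\eta)\tilde D$, where $\eta$ is diagonal with $|\eta_i|\le2\varepsilon$. Run one non-expansive network on $G$ and $G^\circ$ from the same input, and put*
$$\delta_l=\|Z^{\circ(l)}-Z^{(l)}\|_\circ,\qquad Y^{(l)}=T^\circ(Z^{\circ(l)}-Z^{(l)}).$$
*Then*
$$\max_{l\le L}\delta_l^2\le\frac{24\varepsilon^2}{\gamma^2}\|Z^{(0)}\|^2+\frac{2\sqrt h}{\gamma}\|Z^{(0)}\|\max_{l<L}\|\eta Y^{(l)}\| .$$

*Proof.* Write $Z=Z^{(l)}$, $Y=Y^{(l)}$ and $J=(T^\circ-T)Z$. Then
$$\delta_{l+1}^2\le\|Y\|_\circ^2+2\operatorname{tr}(Y^T\tilde D^\circ J)+\|J\|_\circ^2,\qquad \tilde D^\circ J=(\mathcal L-\mathcal L^\circ)Z+\eta\tilde D\Delta Z .$$
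We bound the three terms in turn.

The eigenvalues of $I-T^\circ$ are at most $(2-\gamma)(1+\varepsilon)/(1-2\varepsilon)\le2-\gamma/2$. For such an eigenvalue $\lambda$, we have $\lambda(2-\lambda)\ge\frac\gamma2\lambda(1-\lambda)^2$. Thus
$$\|Y\|_\circ^2\le\delta_l^2-\tfrac\gamma2E^\circ(Y)\le\delta_l^2-\tfrac\gamma4E(Y).$$

For every matrix $Q$, the hypothesis gives $|\operatorname{tr}(Q^T(\mathcal L-\mathcal L^\circ)Z)|\le\varepsilon\sqrt{E(Q)E(Z)}$. Hence
$$2\operatorname{tr}(Y^T\tilde D^\circ J)\le\tfrac\gamma4E(Y)+\tfrac{4\varepsilon^2}\gamma E(Z)+2\|\eta Y\|\,\|\Delta Z\| .$$

Since $E(Q)\le2\|Q\|^2$, the same inequality gives $\|\tilde D^{-1}(\mathcal L-\mathcal L^\circ)Z\|\le\varepsilon\sqrt{2E(Z)}$. Also $\|\eta\Delta Z\|\le2\varepsilon\sqrt{2E(Z)}$. Therefore
$$\|J\|_\circ^2\le\frac{18\varepsilon^2E(Z)}{1-2\varepsilon}\le20\varepsilon^2E(Z).$$

Altogether, $\delta_{l+1}^2\le\delta_l^2+24\varepsilon^2\gamma^{-1}E(Z)+2\|\eta Y\|\,\|\Delta Z\|$. Sum over $l$ and use Lemma 3.3. ∎

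*Remark:* By Batson, Spielman & Srivastava (2012), $G$ has a reweighted subgraph with $O(N/\varepsilon^2)$ edges and $(1-\varepsilon)\mathcal L\preceq\mathcal L^\circ\preceq\mathcal L$. Enlarge its self-loops until $\eta=0$. This one sparse graph then reproduces every non-expansive network within $5\varepsilon\gamma^{-1}\|Z^{(0)}\|$, at every depth.

**Lemma 3.5.** *Let $\Omega=\sum_{i,j}|\tilde A'_{ij}-\tilde A^\circ_{ij}|$. If the common input has rows in the unit ball, then $\|Z'^{(l)}-Z^{\circ(l)}\|_\circ^2\le8L\Omega$ for all $l\le L$.*

*Proof.* For any $Y$,
$$\mu_i'\,\big((T'-T^\circ)Y\big)_i=\sum_j(\tilde A'_{ij}-\tilde A^\circ_{ij})\big(y_j-(T^\circ Y)_i\big).$$
If the rows of $Y$ lie in the unit ball, the norms of these vectors sum to at most $2\Omega$. Both $T'$ and $\phi_l$ are non-expansive for the norm $\sum_i\mu_i'|y_i|$. By induction,
$$\sum_i\mu_i'\,|z_i'^{(l)}-z_i^{\circ(l)}|\le2l\Omega.$$
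Each row difference has norm at most $2$, and $\sum_i|\mu_i^\circ-\mu_i'|\le\Omega$. So the squared error is at most $4L\Omega+4\Omega$. ∎

These lemmas combine into the main theorem.

**Theorem 3.6.** *Let $G$ be any graph and $R>0$. Let $\theta$ be the fraction of edges with $R_e>R$, and suppose that $\rho=(R/p)\ln(eL)\le1/2$. Every $p$-perturbation satisfies*
$$\boxed{\ \mathrm{Err}_L\le\frac C{\gamma^2}\,\rho\ln\frac1\rho+\frac{CL\theta}p\ }$$
*The same bound holds for $\mathbb E\sup V^{-1}\|X'^{(l)}-X^{(l)}\|_F^2$ in the symmetrically normalized GCN of Section 2, over common inputs with $|x_i|\le\sqrt{1+d_i}$.*

The proof is in Appendix A.1. Taking $R=\max_eR_e$ removes the second term. For fixed $\gamma$ and any fixed accuracy, neither operation is then visible before a depth exponential in $p/R$.

Three standard families have $\max_eR_e=O(1/d)$: $d$-regular expanders, $d$-regular edge-transitive graphs, and graphs in which adjacent nodes share $\Omega(d)$ neighbors. The last family includes geometric graphs that mix very slowly. On these families, for fixed $\gamma$, it suffices that $pd$ be a large multiple of $\ln(eL)$, however large the graph is.

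Exponential over-smoothing itself also survives the perturbation, down to an exponentially small floor.

**Corollary 3.6.1.** *Suppose that all $R_e\le R$ and $g=\min(\lambda_2,\gamma)>0$. With the supremum over the same networks and inputs,*
$$\mathbb E\sup\,\min_z\frac1V\sum_i\mu_i|z_i'^{(L)}-z|^2\le Ce^{-gL}+CL\,e^{-cg^2p/R}.$$

The depth in Theorem 3.6 cannot be improved, apart from the constant in the exponent.

**Theorem 3.7.** *Let $p\le1/2$, $d\ge3$ and $pd\ge\ln d$. There are a graph with $\gamma\ge1/2$ and all $R_e\le R=3/d$, and a depth $L\le e^{63p/R}$, such that $\mathrm{Err}_L\ge1/4$. This holds for dropping, and for boosting with all sufficiently large $W$.*

See Appendices A.2 and A.3 for these two proofs. In the example of Theorem 3.7, the original graph erases a fixed input and the perturbed graph retains it.

## 4. Key Differences

Rong et al. (2020) and Huang et al. (2020) support DropEdge through the second eigenvalue and the dimension of the limiting subspace. On a $d$-regular graph, dropping creates $N(1-p)^d$ isolated nodes in expectation. For large $N$ these criteria therefore report complete relief, even where Theorem 3.6 shows that no non-expansive network changes its output appreciably.

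The stability bounds of Gama, Bruna & Ribeiro (2020), and those of Gao, Isufi & Ribeiro (2021) for random edge loss, have constants that grow with depth and width. Krishnagopal (2026) proves stability of polynomial-filter networks under the assumption that the new graph is a spectral sparsifier. Lemma 3.4 adapts the usual energy method for parabolic equations, in which dissipation pays for the error made at each layer.

Spielman & Srivastava (2011) show that sampling gives a sparsifier when $p\gtrsim\varepsilon^{-2}R\ln N$. The logarithm is necessary, and corresponds to the dimension factor in matrix Chernoff bounds (Tropp, 2012). Feige & Ofek (2005) and Le, Levina & Vershynin (2017) remove it for Erdős–Rényi-type graphs by regularization. Marcus, Spielman & Srivastava (2015) remove it for a specially chosen outcome, and Reis & Rothvoss (2020) for a partial coloring.

The closest precursor of Lemma 3.1 known to us is due to Charikar, Steinhardt & Valiant (2017). They use a barrier to discard a fraction of a random sample, and obtain a one-sided covariance bound that loses polynomially in that fraction. Lemma 3.1 is two-sided, has the scalar Chernoff exponent up to a constant, and controls every summand separately.

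The barrier method is due to Batson, Spielman & Srivastava (2012). High powers in the potential appear in Allen-Zhu, Liao & Orecchia (2015) and Lee & Sun (2015). A barrier that moves with the incoming matrices appears in Cohen, Musco & Pachocki (2016).

## 5. Edge Operations and the Spectrum

We run no experiments. Instead we prove two statements that account for the eigenvalue experiments of Cai & Wang. The proofs are in Appendix A.4.

First, dropping moves the low spectrum in the intended direction on average. This is false edge by edge for normalized Laplacians (Eldan, Rácz & Schramm, 2017).

**Proposition 5.1.** *For every graph and every $k$, the expectation of $\lambda_1^{\rm drop}+\dots+\lambda_k^{\rm drop}$ is a non-decreasing function of $p$. In particular, so is the expected spectral gap.*

Second, the observed duality holds without planarity. Boosting $H$ is close to deleting the complement of $H$ in the same graph.

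**Proposition 5.2.** *Use the same $H$ for both operations, and let $W\ge1+\max_id_i$. Then*
$$\mathbb E\sum_k(\lambda_k^{\rm boost}-\lambda_k^{\rm drop})^2\le8\sum_i(p\mu_i)^{-2}.$$
*If $G$ is $d$-regular, $p\le1/2$ and $pd\ge20$, then $\mathbb E\sum_k(\lambda_k^{\rm drop}-\lambda_k)^2\ge N/(25pd)$.*

So on regular graphs with large $pd$, the two perturbed spectra are much closer to each other than to the original.

## 6. Conclusion

On graphs of small edge resistance whose spectrum stays away from $2$, the hypothesis that boosting relieves over-smoothing fails for non-expansive networks up to depth $\exp(cp/R)$. It can hold at depth $\exp(Cp/R)$. DropEdge obeys the same law.

Several questions remain. 1) Theorem 3.6 is silent when $p\lesssim R$, which is the situation on very sparse citation graphs. 2) We use one perturbation for all layers, and resampling at each layer needs a different argument. 3) Our results concern forward propagation, and do not address the value of edge noise as a regularizer during training.

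## A. Missing Proofs

### A.1 Proof of Theorem 3.6

Divide all weights of $G'$, including its loops, by $a$. This changes neither $T'$ nor $P'$. The edges now have weights $\xi_e$, and the loops have weight $1/a\le1/p$.

Set $\varepsilon^2=200(R/p)\ln(L/\rho)$. Then $\varepsilon^2p/R\ge128$ and $\varepsilon^2\le500\rho\ln(1/\rho)$. The normalized squared error never exceeds $4$ in either normalization, so we may assume $\varepsilon\le\gamma/20$.

**Step 1: the repaired graph.** Take the edge weights $\xi_e^\circ$ given by Lemma 3.2. Then $\Pr(e\in B)\le4\rho/L$.

Call a node *light* if $d_i<1/R$. All edges at a light node lie in $F$, so there are at most $2|F|$ light nodes. Give $G^\circ$ loops of weight $1$ at light nodes and $1/a$ elsewhere. At light nodes $\eta_i=0$. At the other nodes,
$$|\eta_i|\le\frac{|M_i|}{\mu_i}+\frac Rp,\qquad\text{where }M_i=\sum_{e\ni i}(\xi_e^\circ-1). \tag{3}$$
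The diagonal entries of the spectral bound give $|M_i|\le\varepsilon d_i$. Since $R/p\le\varepsilon$, we get $|\eta_i|\le2\varepsilon$, and Lemma 3.4 applies.

**Step 2: from $G$ to $G^\circ$.** Let $\delta=\max_{l\le L}\delta_l$. For $t\ge0$, put $\Gamma^2=\sum_i\mu_i(|\eta_i|-t)_+^2$. The rows of $Y^{(l)}$ have norm at most $2$, and $\|Y^{(l)}\|\le2\delta$. Hence $\|\eta Y^{(l)}\|\le2t\delta+2\Gamma$.

Insert this in Lemma 3.4. Using $\|Z^{(0)}\|^2\le V$ and $4t\delta\sqrt{hV}/\gamma\le\delta^2/2+8t^2hV/\gamma^2$, we obtain
$$\delta^2\le\frac{(48\varepsilon^2+16t^2h)V}{\gamma^2}+\frac{8\sqrt{hV}}\gamma\,\Gamma . \tag{4}$$
The right side depends on neither the network nor the input.

Put $\tau=\sqrt{R/p}$, $k=\sqrt{\ln(1/\rho)}$ and $t=2k\tau$. Then $\tau^2h=\rho$ and $k\tau\le1$.

Given the ordering from Lemma 3.1, $M_i$ is a sum of $d_i$ martingale differences. Each has absolute value and conditional variance at most $1/p$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
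$$\mathbb Ee^{sM_i}\le e^{s^2d_i/p}\qquad\text{for }|s|\le p.$$
At a node that is not light, take $s=\pm k/(\tau\mu_i)$. This is allowed because $|s|\le k\tau p\le p$, and it gives $s^2d_i/p\le k^2$. By (3), $\mathbb Ee^{k|\eta_i|/\tau}\le2e^{1+k^2}$. As $y_+^2\le e^y$,
$$\mathbb E(|\eta_i|-t)_+^2\le(\tau/k)^2\,e^{-2k^2}\cdot2e^{1+k^2}\le8\tau^2\rho .$$
Thus $\sqrt{hV}\,\mathbb E\Gamma\le\sqrt8\,\rho V$. Also $t^2h=4\rho\ln(1/\rho)$. So (4) yields
$$\mathbb E\sup\delta^2\le C\gamma^{-2}\rho\ln(1/\rho)\,V.$$

**Step 3: from $G^\circ$ to $G'$.** The event $e\in B$ is independent of $\xi_e$, and $\mathbb E|\xi_e-1|\le2$. Each edge occurs twice in $\Omega$, and each light loop contributes at most $1/p$. Therefore
$$\mathbb E\Omega\le4\sum_e\Pr(e\in B)+4|F|+\frac{2|F|}p\le m\Big(\frac{16\rho}L+\frac{6\theta}p\Big).$$
Since $V\ge2m$, Lemma 3.5 gives
$$\mathbb E\sup\|Z'^{(l)}-Z^{\circ(l)}\|_\circ^2\le(64\rho+24L\theta/p)\,V.$$
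Steps 2 and 3, together with $\|\cdot\|^2\le\frac{10}9\|\cdot\|_\circ^2$, prove the bound on $\mathrm{Err}_L$.

**Step 4: symmetric normalization.** Put $Z^{(0)}=\tilde D^{-1/2}X^{(0)}$, whose rows lie in the unit ball. The GCN on $G'$ is $1$-Lipschitz in Frobenius norm. By positive homogeneity, it maps $(\tilde D')^{1/2}Z^{(0)}$ to $(\tilde D')^{1/2}Z'^{(l)}$. Hence
$$\|X'^{(l)}-X^{(l)}\|_F\le\|Z'^{(l)}-Z^{(l)}\|+2\Big(\sum_i\big(\sqrt{\mu_i'}-\sqrt{\mu_i}\big)^2\Big)^{1/2}.$$
At a node that is not light, the expected summand is at most
$$\mathbb E(\mu_i'-\mu_i)^2/\mu_i\le(d_i/p+p^{-2})/\mu_i\le2\rho\mu_i.$$
At a light node it is at most $\mathbb E|\mu_i'-\mu_i|\le2d_i+1/p$, and these terms total at most $6|F|/p$. Both contributions are within the claimed bound. ∎

### A.2 Proof of Corollary 3.6.1

Let $\varepsilon=g/20$. If $\varepsilon^2p/R<128$, the claim is trivial for large $C$. Otherwise build $G^\circ$ as in Step 1 with this $\varepsilon$. The set $F$ is empty and there are no light nodes.

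By the min-max principle, all eigenvalues of $I-T^\circ$ except the first lie in $[g/2,\,2-g/2]$. So $T^\circ$ multiplies the $\|\cdot\|_\circ$-distance to the matrices with equal rows by at most $1-g/2$. The maps $\phi_l$ do not increase this distance. After $L$ layers its square is at most $2Ve^{-gL}$.

As in Step 3, $\mathbb E\Omega\le16m\cdot2^{-\varepsilon^2p/(64R)}$. Lemma 3.5 finishes the proof. ∎

### A.3 Proof of Theorem 3.7

Let $\beta=(1-p)^d\ge e^{-2pd}$, $n=\lceil1000/\beta\rceil$ and $L=n^2(d+2)$. Since $pd\ge\ln d>1$, we have $L\le e^{21pd}=e^{63p/R}$.

Let $G$ be the Cartesian product of the $n$-cycle and $K_d$. It is a ring of $n$ cliques with a perfect matching between consecutive cliques. The endpoints of any edge are joined by $d$ edge-disjoint paths of length at most $3$, so $R_e\le3/d$. Also $\lambda_N\le(d+4)/(d+2)\le3/2$.

Take every $\phi_l$ to be the identity. Give the nodes of clique $j$ the input $(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)$. Both columns are eigenvectors of $I-T$ with eigenvalue $4\sin^2(\pi/n)/(d+2)\in[16/L,1]$. Hence every row of $Z^{(L)}$ has norm at most $e^{-16}$.

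Each matching is disjoint from $H$ with probability $\beta$, independently. Fix a node $i$. With probability at least $1-2(1-\beta)^{\lfloor n/8\rfloor}\ge0.99$, this happens for one of the $\lfloor n/8\rfloor$ nearest matchings on each side of $i$. On that event, all inputs in the $H$-component of $i$ lie within angle $\pi/4$ of $z_i^{(0)}$. Every convex combination of them has norm at least $1/\sqrt2$.

Under dropping, $z_i'^{(L)}$ is such a combination. Under boosting, it converges to such a combination as $W\to\infty$, provided that $i$ meets an edge of $H$. The latter event has probability at least $1-e^{-pd}\ge2/3$. There are finitely many outcomes $H$, and $(2/3-0.01)(1/\sqrt2-e^{-16})^2>1/4$. Averaging over $i$ proves both claims. ∎

### A.4 Proofs for Section 5

Let $h_i$ be the degree of $i$ in $H$. For a binomial variable,
$$\mathbb E\frac1{1+h_i}\le\frac1{p\mu_i},\qquad\mathbb E\frac1{(1+h_i)^2}\le\mathbb E\frac2{(1+h_i)(2+h_i)}\le\frac2{(p\mu_i)^2}. \tag{5}$$

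*Proof of Proposition 5.1.* Let $U$, with rows $u_i$, have the first $k$ orthonormal eigenvectors of $\tilde\Delta$ as columns. Put $Q=\tilde D^{-1/2}U$, $v_e=Q^Tb_e$ and $S=\operatorname{diag}((1+h_i)/\mu_i)$. Ky Fan's principle and the compression inequality $(U^TSU)^{-1}\preceq U^TS^{-1}U$ give
$$\sum_{j\le k}\lambda_j^{\rm drop}\le\operatorname{tr}\Big((U^TSU)^{-1}\sum_{e\in H}v_ev_e^T\Big)\le\sum_{i,e}\frac{\mu_i\mathbf 1_{e\in H}}{1+h_i}\langle u_i,v_e\rangle^2 .$$
Conditioning on $e\in H$ cannot increase the mean of $1/(1+h_i)$. So by (5), each coefficient has expectation at most $1$. Moreover,
$$\sum_{i,e}\langle u_i,v_e\rangle^2=\sum_e|v_e|^2=\sum_{j\le k}\lambda_j.$$
Thus dropping does not increase the expected sum. This argument allows isolated nodes. For $p'<p$, apply it to the graph $H$ with keep rate $p'/p$. ∎

*Proof of Proposition 5.2.* The boosted degrees are $\mu_i'=1+d_i+(W-1)h_i$. They satisfy $h_i\le\mu_i'/W\le h_i+1$ and $\mu_i'\ge d_i(1+h_i)$. Let $\Sigma=\sum_i(1+h_i)^{-2}$. We bound the squared entries of $P^{\rm boost}-P^{\rm drop}$ in three groups.

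- On an edge $ij\in H$, the entry has absolute value at most
$$\frac1{\sqrt{h_ih_j}}-\frac1{\sqrt{(1+h_i)(1+h_j)}}\le\frac1{\sqrt{h_ih_j}}\max\Big(\frac1{1+h_i},\frac1{1+h_j}\Big).$$
These entries contribute at most $2\Sigma$.
- The remaining edges contribute at most $\sum_id_i/(\mu_i')^2\le\Sigma$.
- The diagonal contributes at most $\Sigma$, since $0<1/\mu_i'\le1/(1+h_i)$.

The Hoffman–Wielandt inequality and (5) give the first claim.

For a $d$-regular graph, $\|P\|_F^2=N/(d+1)$. Conditioning on each edge and applying Jensen's inequality gives $\mathbb E\|P^{\rm drop}\|_F^2\ge Npd/(pd+2)^2$. By Minkowski's inequality,
$$\Big(\mathbb E\sum_k(\lambda_k^{\rm drop}-\lambda_k)^2\Big)^{1/2}\ge\sqrt{\frac N{pd}}\Big(\frac{pd}{pd+2}-\sqrt p\Big)\ge\frac15\sqrt{\frac N{pd}} .\qquad∎$$
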